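# Single-Frame Separation of a Band-Limited Background, Random Curl-Free Turbulence, and Small Moving Objects

Claude

*Autonomous unpublished manuscript*

**Abstract**—The geometry of a scene observed through turbulence is usually recovered by averaging many frames, under the assumption that the deformation has mean zero. We show that neither is needed when the deformation is the gradient of a potential, as it is for a thin refracting layer, and the scene lies in a fixed finite-dimensional family. We consider blur-free grayscale images of a smooth periodic scene with nondegenerate critical points. The warp is a random caustic-free gradient map with $s\ge3$ derivatives, whose potential has Fourier coefficients with conditional densities. Its law is unknown, and it need not be small. We prove that, with probability one, a single frame determines the scene and the entire warp up to a shift. For band-limited scenes the recovery is stable and tolerates moving objects. If the objects are small enough, and few relative to the number of connected minimum–maximum pairs of the frame, one noisy frame with $N$ pixels gives the background at the rate $(\log N/N)^{(s-1)/(2s+2)}$. The warp and the objects are recovered as well, with an additional error that vanishes with the size of the objects. The constants depend on the scene and the warp and are not explicit, and we do not claim that the estimator is computationally efficient.

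**Index Terms**—Three-Term Decomposition, Turbulence Mitigation, Moving Object Detection, Identifiability, Aperture Problem, Particle Advection.

## 1 INTRODUCTION

A layer of heated air bends each ray that crosses it, so a stationary camera records a deformed copy of the scene. If something in the scene moves, its apparent displacement is partly real and partly optical. Oreifej, Li, and Shah [1] posed the problem of removing the deformation and detecting the moving objects together. They split the matrix of frames into a low-rank background, a Gaussian-like turbulence term, and a sparse object term, and proved that the accumulation points of their iteration add up to the data.

This leaves a more basic question: do the frames determine the true background, the true deformation, and the true positions of the objects? For arbitrary deformations they do not, because any fixed deformation of the scene can be absorbed into the turbulence. The customary remedy is to assume that displacements average to zero [2], [3], [4]. With $T$ independent frames, this leaves a geometric error of order $T^{-1/2}$ however good the camera is. It also cannot remove a persistent distortion.

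We use the geometry of refraction instead. As in [1], we ignore blur. We write a frame as

$$F=f\circ\varphi+O+\text{sensor noise},\tag{1}$$

and ask the following of the three components:

1) **The Background.** The scene $f$ is a smooth periodic grayscale image with nondegenerate critical points. For the single-frame results it belongs to a finite-dimensional family, such as the band-limited images.

2) **The Turbulence.** The warp $\varphi$ is the gradient of a random convex potential, which is nondegenerate in the sense of Section 3.1. The potential has infinitely many unknown coefficients, and its mean and covariance are unknown.

3) **The Moving Objects.** The term $O$ is supported on a few small discs. Its values and the motion of the discs are arbitrary.

One frame supplies one function, and the potential is one unknown function. It may therefore seem that any scene close to $f$ with the same critical values could explain the frame. The gradient lines of the image, however, impose infinitely many compatibility conditions, and random turbulence makes a wrong scene violate them.

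Our contributions are three. First, one frame almost surely determines $f$ and $\varphi$ up to a shift, within any fixed finite-dimensional family of scenes (Theorem 1). Second, for band-limited scenes the three-term decomposition (1) is stable (Theorem 2). With sufficiently few and small objects, one noisy frame yields the background at a rate whose exponent approaches the turbulence-free value $1/2$ as the warp gets smoother (Theorem 3). Third, with no finite-dimensional model, independent frames determine the scene in the limit, among explanations with bounded derivatives (Theorem 4).

Section 2 reviews earlier work. Section 3 gives the model and the uniqueness and stability theorems, and Section 4 treats noisy frames and long videos. Section 5 shows by examples why the main hypotheses are needed. Section 6 concludes, and Section 7 contains the proofs.

## 2 RELATED WORK

Decompositions into low-rank, sparse, and noise terms have recovery guarantees when the noise is additive [5], [6], and the three-block iteration converges when its penalty is fixed [7]. These results do not identify $f$ in (1). The residual $f\circ\varphi-f$ is not centered even if the displacement is, since the expected frame is a blurred copy of $f$.

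Registration methods avoid this blur by averaging deformations instead of intensities. The idea appears in Murase's work on water surfaces [2], in the centroid method [3], and in the method of Lao et al. [4]. All three need optical flow, many frames, and a zero-mean deformation. Feng et al. [8] identify a scene from the distribution of blurred frames when the law of the blur is known.

The gradient structure of refraction is itself well known. Tian and Narasimhan [9] use it in a low-dimensional model of water waves, and it has been measured in atmospheric displacements [10]. Nichols et al. [11] use a related mass-preserving model to compute the warp when the clean image is given. Xue et al. [12] study the aperture problem for refractive motion.

The closest uniqueness results come from other subjects. In gravitational lensing, where the maps are also gradients, Tessore [13] recovers local properties of the lens from the correspondences among three images of one source. Schneider and Sluse [14] observe that deforming the source generally creates a curl. Anderes and Chatterjee [15] recover a warp from one image when the scene is a suitable isotropic Gaussian field. Pacholska et al. [16] show that a one-dimensional band-limited signal is not determined by samples at unknown locations, and obtain uniqueness for polynomials under rational warps. In contrast, we have one image, no correspondences, a deterministic scene, and an infinite-dimensional warp. We know of no earlier uniqueness theorem in this setting.

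Our proofs borrow several general ideas. Characteristic curves between singular points govern uniqueness in shape from shading [17]. Orbit integrals are the classical obstruction to solving a transport equation [18]. Finite-dimensional probes are used to prove almost-sure embedding theorems [19]. Injectivity of a map and of its derivative gives Lipschitz stability on finite-dimensional models [20].

## 3 PROPOSED APPROACH

### 3.1 Turbulence Model

We identify functions on $\mathbb T=\mathbb R^2/\mathbb Z^2$ with periodic functions on $\mathbb R^2$, and fix an integer $s\ge3$. Throughout, $f\in C^\infty(\mathbb T)$ is a *Morse function*: its Hessian is invertible at every critical point. We write $\mathcal P_n$ for the real trigonometric polynomials of degree at most $n$ in each variable.

In the paraxial approximation, a thin layer deflects a ray by the gradient of its optical thickness, and radiance is conserved along the ray. We therefore let $\mathcal W$ be the set of $C^1$ maps $\psi:\mathbb R^2\to\mathbb R^2$ such that $\psi-\mathrm{id}$ is periodic and $D\psi$ is everywhere symmetric and positive definite. Symmetry means that $\psi=\nabla\Psi$ for some $\Psi\in C^2(\mathbb R^2)$. Positivity excludes caustics and makes $\psi$ a diffeomorphism. For quantitative statements we use

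$$\mathcal W_\Lambda=\{\psi\in\mathcal W:\ \|\psi-\mathrm{id}\|_{C^s}\le\Lambda,\ D\psi\succeq\Lambda^{-1}\mathrm{Id}\}.$$

The true warp is a random element of $\mathcal W$ of class $C^s$. It can be written as

$$\varphi(x)=x+\beta+\nabla h(x),$$

where $\beta\in\mathbb R^2$ and $h$ is periodic with zero spatial average. We always assume that $\varphi$ is *nondegenerate*: for every $n$, the coefficients of the nonconstant Fourier modes of $h$ of degree at most $n$ have a joint density, conditionally on $\beta$ and the remaining coefficients.

For example, take $\beta=0$ and let $h$ be a persistent distortion plus a stationary Gaussian field of class $C^{s+1}$ with positive variance at every nonzero frequency. Condition on the absence of caustics, assuming that this event has positive probability. The resulting warp is nondegenerate.

### 3.2 Particle Advection

Suppose that a scene $g\in C^2(\mathbb T)$ and a warp $\psi\in\mathcal W$ explain the clean frame $I=f\circ\varphi$, so that $g\circ\psi=I$. In [1], particles are advected by optical flow. We advect them inside a single frame, along the field

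$$V=(\nabla g)\circ\psi=(D\psi)^{-1}\nabla I.\tag{2}$$

A zero of a $C^1$ field is a *source* if all eigenvalues of the Jacobian there have positive real part, and a *sink* if all have negative real part. A *connection* is a trajectory in $\mathbb R^2$ that runs from a source to a sink.

By (2), $I$ increases strictly along nonconstant trajectories, so every trajectory tends to critical points of $I$ at both ends. At a critical point, $DV=(D\psi)^{-1}D^2I$. Thus minima are sources, maxima are sinks, and saddles are hyperbolic. By the stable manifold theorem, the trajectories that tend to saddles form a null set. Consequently, *the connections fill a dense set*.

If $V\cdot\nabla u=R$ for some function $u$, then every connection $\gamma$ from $a$ to $b$ satisfies

$$\int_{-\infty}^{\infty}R(\gamma(\tau))\,d\tau=u(b)-u(a).\tag{3}$$

A small change $u$ of the potential changes the frame by $V\cdot\nabla u$ to first order. The change in the frame must therefore have the same integral along a continuum of connections. These are the compatibility conditions that we exploit.

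### 3.3 Three-Term Decomposition

A *finite-dimensional family* $\mathcal G$ is a countable union of compact subsets of $C^2(\mathbb T)$, each of finite Hausdorff dimension. One example is $\bigcup_n\mathcal P_n$, the band-limited images of unknown bandwidth. Another is the range of a locally Lipschitz generative model $\mathbb R^d\to C^2(\mathbb T)$.

**Theorem 1 (one frame):** Fix a Morse scene $f$, a finite-dimensional family $\mathcal G$, and an open window $W\subset\mathbb T$. Let $\varphi$ be nondegenerate. With probability one, the following hold for all $g\in\mathcal G$ and all $\psi\in\mathcal W$.

(a) If $g\circ\psi=f\circ\varphi$ on $\mathbb T$, then $\psi=\varphi+t$ and $g(\cdot+t)=f$ for some $t\in\mathbb R^2$.

(b) Suppose that $f$ and $g$ are real-analytic and that $g\circ\psi=f\circ\varphi$ on $W$. Suppose also that $f\circ\varphi$ has a local maximum $b$ in the interior of a compact set $K\subset W$, with $f\circ\varphi>f(\varphi(b))$ on $\partial K$. Then $g(cp+t)=f(p)$ for all $p$, for some $c>0$ and $t\in\mathbb R^2$.

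Part (b) shows that the phenomenon does not come from the wrap-around of the torus. A window containing a bright spot inside a dark region determines an analytic scene up to shift and zoom.

To include objects, let $\nu$ be the largest number of connections of $(\nabla f)\circ\varphi$ whose endpoints are all distinct in $\mathbb T$. Always $\nu\ge1$. Section 5 gives a scene in $\mathcal P_n$ with $\nu=n^2$ for every warp.

**Theorem 2 (stability with moving objects):** Let $f\in\mathcal P_n$ be Morse and let $\varphi$ be nondegenerate. With probability one, for all $\Lambda$ and $m$ there are $C,r_0>0$, depending on $f,\varphi,n,s,\Lambda,m$, with the following property.

Let $g\in\mathcal P_n$ satisfy $\|g\|_\infty\le\Lambda$, let $\psi\in\mathcal W_\Lambda$, and let $Z$ be a union of at most $m$ open discs of radius $r\ge0$. Put

$$\rho=g\circ\psi-f\circ\varphi,\qquad \eta=\sup_{\mathbb T\setminus Z}(|\rho|+|\nabla\rho|),\qquad\delta=\eta+r^{s-1}.$$

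Then there is $t\in\mathbb R^2$ such that

$$\|g(\cdot+t)-f\|_\infty+\|\rho\|_{C^1}\le C\delta,\qquad\|\psi-t-\varphi\|_\infty\le C\delta^{s/(s+1)}.\tag{4}$$

If $m<\nu$ and $r\le r_0$, then also

$$\|g(\cdot+t)-f\|_\infty\le C\eta.\tag{5}$$

Suppose that a second decomposition in this class explains a noiseless frame exactly. Take $Z$ to cover both the true objects and the claimed objects, so that $\eta=0$. Under the conditions of (5), the background is recovered *exactly*, up to a shift. By (4), the object image is recovered to $O(r^{s-1})$. The true position $\varphi(x)$ of each object pixel is recovered to $O(r^{s(s-1)/(s+1)})$. This is $o(r)$, a vanishing fraction of the size of the object, and it requires no assumption that the object moves linearly.

## 4 ALGORITHM AND STATISTICAL GUARANTEES

### 4.1 One Noisy Frame

On a regular square grid of $N$ pixels $x_i$, we observe

$$F_i=f(\varphi(x_i))+O_i+\sigma\xi_i.$$

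The $\xi_i$ are independent standard Gaussians, independent of $\varphi$, and $\sigma>0$ is fixed. The $O_i$ are arbitrary, but vanish outside $m$ unknown discs of radius $r$.

> **Algorithm 1: Single-Frame Three-Term Decomposition**
>
> **Input:** the values $F_i$ and the parameters $n,s,\Lambda,m,r,\sigma$.
>
> 1. Cut $\mathbb T$ into square blocks of side $w=1/\lceil(N/\log N)^{1/(2s+2)}\rceil$. A block $Q$ has lower left corner $x_Q$ and contains $N_Q$ pixels.
> 2. Find $\hat f\in\mathcal P_n$ with $\|\hat f\|_\infty\le\Lambda$, a warp $\hat\varphi\in\mathcal W_\Lambda$, and $m$ discs of radius $r$, such that
> $$\Big|\frac1{N_Q}\sum_{x_i\in Q}\big(F_i-\hat f(\hat\varphi(x_i))\big)P\Big(\frac{x_i-x_Q}{w}\Big)\Big|\le3\sigma\sqrt{\frac{\log N}{N_Q}}\tag{6}$$
> for every block $Q$ that misses these discs and every monomial $P$ of degree less than $s$.
>
> **Output:** the background $\hat f$, the turbulence $\hat\varphi$, and the object image $\hat O_i=F_i-\hat f(\hat\varphi(x_i))$.

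**Theorem 3:** Let $f\in\mathcal P_n$ be Morse with $\|f\|_\infty\le\Lambda$, and let $\varphi$ be nondegenerate. Put

$$\varepsilon_N=(\log N/N)^{(s-1)/(2s+2)},\qquad\delta=\varepsilon_N+r^{s-1}.$$

For almost every realization of $\varphi$ that lies in $\mathcal W_\Lambda$, there are $C,r_0,N_0>0$, depending on $f,\varphi,n,s,\Lambda,m,\sigma$, such that the following holds for $N\ge N_0$. With probability at least $1-N^{-3}$ over the noise, Step 2 is feasible, and every output satisfies, for some $t\in\mathbb R^2$,

$$\|\hat f(\cdot+t)-f\|_\infty+\max_i|\hat O_i-O_i-\sigma\xi_i|\le C\delta,\qquad\|\hat\varphi-t-\varphi\|_\infty\le C\delta^{s/(s+1)}.$$

If $2m<\nu$ and $r\le r_0$, then also $\|\hat f(\cdot+t)-f\|_\infty\le C\varepsilon_N$.

Even without turbulence, the mean brightness cannot be estimated at a minimax rate faster than $N^{-1/2}$. The exponent of $\varepsilon_N$ tends to this limit as $s$ grows. Moreover, up to $C\delta$, the image $\hat O$ is what one would get by subtracting the exactly known deformed background.

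### 4.2 Long Videos Without a Scene Model

**Theorem 4:** Let $f$ be any smooth Morse scene, and let $\varphi_1,\dots,\varphi_T$ be independent copies of a nondegenerate warp. For all $\Lambda,\delta>0$ and $\alpha\in(0,1)$, there are $\eta,C>0$, depending also on $f$ and the law of the warp, such that the following holds with probability at least $1-Ce^{-T}$.

Suppose that $\|g\|_{C^3}\le\Lambda$, and that for at least $\alpha T$ indices $k$ there is $\psi_k\in\mathcal W_\Lambda$ with $\|g\circ\psi_k-f\circ\varphi_k\|_\infty\le\eta$. Then $\|g(\cdot+t)-f\|_\infty<\delta$ for some $t$.

If also $\varphi_k\in\mathcal W_\Lambda$, then agreement outside $m$ discs of radius $r$ implies agreement everywhere up to $O(r)$. In that case the theorem permits sufficiently small objects in every frame.

### 4.3 Discussion of the Model

The gradient model is exact for one thin layer in the paraxial approximation. For an extended medium it holds only to first order. Our constants come from compactness arguments and may be very large. Step 2 of Algorithm 1 is a nonconvex search, for which we give no running-time bound. The theorems establish what the data determine. They make no claim about the output of the convex program in [1].

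## 5 EXAMPLES

**The gradient structure is needed.** Let $f\in\mathcal P_n$ be nonconstant, and put $g=f+\epsilon|\nabla f|^2\in\mathcal P_{2n}$. For $\epsilon>0$ this is not a shift of $f$, since its mean is larger. Taylor's formula gives

$$f(p+v)=f(p)+\nabla f(p)\cdot v+v^\top H(p,v)v$$

with $H$ smooth and periodic in $p$. For small $\epsilon$, the implicit function theorem gives a smooth periodic matrix $B(p)$, of size $O(\epsilon)$ in $C^1$, that solves

$$B+B^\top H(p,B\nabla f)B=\epsilon\,\mathrm{Id}.$$

Then $\chi=\mathrm{id}+B\nabla f$ is a diffeomorphism and $g=f\circ\chi$. If arbitrary warps are allowed, $(f,\varphi_k)$ and $(g,\chi^{-1}\circ\varphi_k)$ produce the same video, whatever its length. The same construction works in one dimension, where every increasing warp is a gradient. Theorem 1 is therefore false in one dimension.

**Some warps are exceptional.** Let $f=\cos2\pi x_1+\cos2\pi x_2$ and $\varphi=\mathrm{id}$. The one-dimensional construction gives $f+\epsilon\sin^22\pi x_1=f\circ\chi$ with $\chi(x)=(\chi_1(x_1),x_2)$. Here $\chi^{-1}\in\mathcal W$, so the words "with probability one" cannot be removed.

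**One frame needs a scene model.** Without one, the frame itself and the identity warp form a second explanation.

**The number $\nu$ can be large.** Let $f=\cos2\pi nx_1+\cos2\pi nx_2$. Its zero set cuts $\mathbb T$ into a checkerboard, and each open cell contains exactly one critical point, an extremum. For any warp, a trajectory crossing an edge of the deformed checkerboard joins the extrema of the two adjacent cells. Pairing each positive cell with its neighbor in a fixed direction gives $\nu=n^2$.

## 6 CONCLUSION AND FUTURE WORK

Under nondegenerate curl-free turbulence, a single frame almost surely determines a band-limited Morse background and its deformation up to a shift. The decomposition remains stable in the presence of noise and of a few small moving objects. Natural next questions are to bound the constants in terms of the turbulence spectrum, to find an efficient algorithm based on (3), and to include blur and thick media.

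## 7 APPENDIX

We state five lemmas, derive the theorems from them, and then prove the lemmas. We write $J=D\varphi$, and $\int_\gamma R$ for $\int R(\gamma(\tau))\,d\tau$.

### 7.1 The Lemmas

Let $V$ be a periodic $C^1$ field whose trajectory $\gamma$ with $\gamma(0)=x$ is a connection from $a$ to $b$. For $R\in C^1$, define

$$\ell_x(V,R)=\int_{-\infty}^0\big(R(\gamma)-R(a)\big)d\tau+\int_0^\infty\big(R(\gamma)-R(b)\big)d\tau.$$

**Lemma 1:** Suppose that $x_0$ lies on a connection of a periodic $C^1$ field $V_0$. The following hold for $(x,V)$ near $(x_0,V_0)$ in $\mathbb R^2\times C^1$.

(a) The trajectory $\gamma$ of $V$ through $x$ is a connection. It depends continuously on $(x,V)$, uniformly in $\tau$, and so do its endpoints $a,b$. The quantity $\ell_x(V,R)$ is linear in $R$, is jointly continuous for the $C^1$ topologies, and satisfies $|\ell_x(V,R)|\le C\sup_\gamma|\nabla R|$.

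(b) If $u\in C^2$ and $R=V\cdot\nabla u$ on the closure of $\gamma$, then $R(a)=R(b)=0$ and $\ell_x(V,R)=u(b)-u(a)$.

(c) If $V_z,R_z$ are jointly $C^2$ in position and a parameter $z\in\mathbb R^M$, then $\ell_x(V_z,R_z)$ is $C^1$ in $z$. Its derivative depends continuously on the family in the $C^2$ topology.

(d) If $V,R\in C^2$ and $R(b)=0$, let $u(y)=-\int_0^\infty R(\gamma_y(\tau))\,d\tau$, where $\gamma_y$ starts at $y$. Then $u$ is $C^2$ on the basin of attraction of $b$, and $V\cdot\nabla u=R$ there.

The next lemma is the geometric core of the argument.

**Lemma 2:** Let $\varphi\in\mathcal W$, let $V$ be a periodic $C^1$ field, and let $\Omega$ be a nonempty open union of connections from $a$ to $b$. Let $u$ be $C^2$ near $\Omega\cup\{b\}$, and put

$$Y=J^{-1}(D^2u)V.$$

Then at least one of the following holds.

(i) On each component of $\Omega$, $D^2u=cJ$ for a constant $c$.

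(ii) For every $M$, there are connections $\gamma_0,\dots,\gamma_M\subset\Omega$ and periodizations $e_1,\dots,e_M$ of functions in $C_c^\infty(\Omega)$ such that

$$\int_{\gamma_j}Y\cdot\nabla e_i=\delta_{ij}\qquad(1\le i\le M,\ 0\le j\le M).$$

**Lemma 3:** Let $\mathcal G_0$ be a compact metric space of Hausdorff dimension less than $M$. Let $\mathcal E$ be an $M$-dimensional space of gradients of trigonometric polynomials. Let $\Sigma$ be a Borel set of triples $(\varphi,g,\omega)$, where $\varphi$ is a $C^s$ warp, $g\in\mathcal G_0$, and $\omega$ lies in a Polish space. Suppose that

$$\|\varphi-\varphi'\|_\infty\le C\,d(g,g')$$

for any two triples in $\Sigma$ with $\varphi-\varphi'\in\mathcal E$. Then a nondegenerate warp almost surely does not occur in $\Sigma$.

**Lemma 4:** Fix $f,\mathcal G,W$ as in Theorem 1. Almost surely the following holds. Suppose that $g\in\mathcal G$, $\psi\in\mathcal W$, and $g\circ\psi=f\circ\varphi$ on $W$. If $x$ lies on a connection of $(\nabla g)\circ\psi$ whose closure projects into $W$, then $D\psi=cD\varphi$ near $x$ for a constant $c>0$.

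The last lemma is the linearized counterpart of Lemma 4. For $f\in\mathcal P_n$, let $\mathcal Q$ be the $L^2$-orthogonal complement of $\partial_1f,\partial_2f$ in $\mathcal P_n$.

**Lemma 5:** Let $f\in\mathcal P_n$ be Morse and put $V=(\nabla f)\circ\varphi$. Almost surely the following holds. Let $\Omega\neq\emptyset$ be the union of all connections from some source $a$ to some sink $b$. If $q\in\mathcal Q$, if $q\circ\varphi$ vanishes at $a$ and $b$, and if $\ell_x(V,q\circ\varphi)$ is constant for $x\in\Omega$, then $q=0$.

### 7.2 Proof of Theorem 1

(a) Apply Lemma 4 with the window $\mathbb T$. The continuous periodic matrix $J^{-1}D\psi$ is scalar and locally constant along each connection, so it equals its value at the sink of that connection. Connections are dense, and $\mathbb T$ contains finitely many sinks. Hence $J^{-1}D\psi$ takes finitely many values, and by connectedness $D\psi=cJ$ everywhere.

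Both Jacobians average to $\mathrm{Id}$ over $\mathbb T$, so $c=1$. Thus $\psi=\varphi+t$, and $g(\cdot+t)=f$ follows.

(b) Formula (2) holds on $W$, with $I=f\circ\varphi$. A trajectory starting near $b$ stays near $b$ and converges to it. In backward time $I$ decreases, so the trajectory cannot reach $\partial K$, and it converges to a critical point in $K$. For almost every starting point, that critical point is a source.

Lemma 4 now gives $\psi=c\varphi+t$ on an open set. Hence $g(cp+t)=f(p)$ on an open set, and everywhere by analyticity. ∎

### 7.3 Proof of Theorem 2

Fix $\varphi$ for which Lemma 5 holds and Theorem 1(a) holds with $\mathcal G=\mathcal P_n$. Put $V=(\nabla f)\circ\varphi$.

*Step 1: Filling the holes.* We claim that $\|\rho\|_{C^1}\le C\delta$. Since $\rho$ is bounded in $C^s$, we may assume that $r$ is small and positive. Given $x$, consider the $m+1$ discs of radius $r$ centered at $x+(5jr,0)$, for $0\le j\le m$. Each disc of $Z$ meets at most one of them, so one of them misses $Z$.

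On that disc, the Taylor polynomial of $\nabla\rho$ at $x$ of degree $s-2$ is bounded by $\eta+Cr^{s-1}$. After rescaling by $r$, equivalence of norms on polynomials gives $|\nabla\rho(x)|\le C\delta$. The same argument bounds $|\rho(x)|$.

*Step 2: Reduction to small errors.* With $t=0$, the left sides of (4) and (5) are uniformly bounded. If the theorem fails, counterexamples for $C=j$ and $r_0=1/j$ therefore have $\delta_j\to0$. It suffices to prove the bounds along a subsequence, with constants independent of $j$.

By compactness we may assume that $g_j\to g$ and that $\psi_j\to\psi\in\mathcal W$ in $C^2$. Step 1 gives $g\circ\psi=f\circ\varphi$. Theorem 1 then gives $\psi=\varphi+t$ and $g(\cdot+t)=f$.

Since $f$ is Morse, $\partial_1f$ and $\partial_2f$ are linearly independent. The implicit function theorem provides $t_j\to t$ with

$$q_j:=g_j(\cdot+t_j)-f\in\mathcal Q.$$

Replace $g_j$ by $g_j(\cdot+t_j)$ and $\psi_j$ by $\psi_j-t_j$, which leaves $\rho_j$ unchanged. Write $\psi_j-\varphi=\nabla u_j$ on $\mathbb R^2$. Then $q_j\to0$, and $\nabla u_j$ is bounded in $C^s$ and tends to zero in $C^2$. Moreover,

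$$V_j\cdot\nabla u_j=\rho_j-q_j\circ\psi_j,\qquad V_j=\int_0^1\nabla f(\varphi+\theta\nabla u_j)\,d\theta,\tag{7}$$

and $V_j\to V$ in $C^1$.

*Step 3: The background.* Suppose that $m<\nu$ but $\|q_j\|_\infty$ is not $O(\eta_j)$. Pass to a subsequence on which

$$\eta_j/\|q_j\|_\infty\to0,\qquad q_j/\|q_j\|_\infty\to q\in\mathcal Q\setminus\{0\},$$

and the discs of $Z_j$ shrink to at most $m$ points of $\mathbb T$. By the definition of $\nu$, some connection of $V$ has endpoints $a,b$ that project to none of these points. Let $\Omega$ be the union of all connections from $a$ to $b$. It is open by Lemma 1, and disjoint from its nonzero integer translates. Hence all but finitely many of its connections have closures that avoid the limit points.

Let $x,x'$ lie on two such connections. For large $j$, the connections of $V_j$ through $x$ and $x'$ have the same endpoints, and their closures avoid $Z_j$. Apply Lemma 1(b) to (7). The contribution of $\rho_j$ is $O(\eta_j)$ by Lemma 1(a). Dividing by $\|q_j\|_\infty$ and taking limits gives

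$$q(\varphi(a))=q(\varphi(b))=0,\qquad\ell_x(V,q\circ\varphi)=\ell_{x'}(V,q\circ\varphi).$$

By continuity the last equality holds for all $x,x'\in\Omega$. This contradicts Lemma 5 and proves (5).

For arbitrary $m$, run the same argument with $Z_j$ empty, which is allowed because $\nu\ge1$. It gives $\|q_j\|_\infty\le C\|\rho_j\|_{C^1}\le C\delta_j$.

*Step 4: The warp.* Drop the index $j$ and put $R=V\cdot\nabla u$. Taylor's formula and (7) give

$$\|R\|_{C^1}\le C\delta+C\|\nabla u\|_\infty\|\nabla u\|_{C^1}.\tag{8}$$

The function $R$ vanishes at the zeros of $V$, and $|V|$ is at least a constant times the distance to those zeros. Hence $|R|\le C\|R\|_{C^1}|V|$. The variation of $u$ along a trajectory of $V$ is thus at most $C\|R\|_{C^1}$ times the length of that trajectory.

These lengths are uniformly bounded. Indeed, let $S$ be the finite set of critical values of $I=f\circ\varphi$. The Morse property gives $|\nabla I|\ge c\,\mathrm{dist}(I,S)^{1/2}$. By (2), each length is then at most

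$$C\int_{\min I}^{\max I}\mathrm{dist}(\lambda,S)^{-1/2}d\lambda<\infty.$$

Every value of $u$ on $[0,1]^2$ is therefore within $C\|R\|_{C^1}$ of its value at one of a fixed finite set of zeros of $V$. The set $u([0,1]^2)$ is an interval, so its length $\omega$ satisfies $\omega\le C\|R\|_{C^1}$.

After subtracting a constant, $u$ is bounded in $C^{s+1}([0,1]^2)$. The standard interpolation inequalities give

$$\|\nabla u\|_\infty\le C\omega^{s/(s+1)},\qquad\|\nabla u\|_{C^1}\le C\omega^{(s-1)/(s+1)}.$$

By (8), $\omega\le C\delta+C\omega^{(2s-1)/(s+1)}$. The last exponent exceeds one and $\omega\to0$, so $\omega\le C\delta$ for large $j$. This completes the proof of (4). ∎

### 7.4 Proof of Theorem 3

For the true scene, warp, and discs, each average in (6) is a centered Gaussian with variance at most $\sigma^2/N_Q$. For large $N$ there are at most $N$ pairs $(Q,P)$. The noise average for each pair exceeds the threshold with probability at most $N^{-9/2}$. The truth is therefore feasible with probability at least $1-N^{-3}$.

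On this event, take any output and put $\rho=\hat f\circ\hat\varphi-f\circ\varphi$. Let $Q$ miss both the true and the estimated discs. Subtracting the two instances of (6) shows that the discrete moments of $\rho$ on $Q$ are

$$O\big(\sqrt{\log N/(Nw^2)}\big)=O(w^s).$$

On $Q$, the function $\rho$ differs from its Taylor polynomial of degree $s-1$ by $O(w^s)$, and their gradients differ by $O(w^{s-1})$. The discrete Gram matrices of the rescaled monomials converge, uniformly in $Q$, to a positive definite matrix. The rescaled Taylor coefficients are therefore $O(w^s)$. It follows that

$$|\rho|+|\nabla\rho|\le Cw^{s-1}\le C\varepsilon_N\quad\text{on }Q.$$

All other blocks lie in $2m$ discs of radius $r+2w$, and $(r+2w)^{s-1}\le C\delta$. Theorem 2 now gives all the claims, since $\hat O_i-O_i-\sigma\xi_i=-\rho(x_i)$. ∎

### 7.5 Proof of Theorem 4

Take the closure in $C^2$ of the ball $\{\|g\|_{C^3}\le\Lambda\}$. Let $\mathcal K$ be its compact subset of functions at uniform distance at least $\delta$ from every shift of $f$. For $g\in\mathcal K$, put

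$$B(g,\eta)=\Big\{\varphi:\inf_{\psi\in\mathcal W_\Lambda}\|g\circ\psi-f\circ\varphi\|_\infty\le2\eta\Big\}.$$

If $\varphi$ belongs to this set for every $\eta>0$, the Arzelà–Ascoli theorem gives $\psi\in\mathcal W$ with $g\circ\psi=f\circ\varphi$. By Theorem 1(a) with $\mathcal G=\{g\}$, this has probability zero. We can thus choose $\eta_g>0$ so that $B(g,\eta_g)$ has probability at most $p=(2e)^{-1/\alpha}$.

Cover $\mathcal K$ by finitely many uniform balls with centers $g_l$ and radii $\eta_{g_l}$, and let $\eta$ be the smallest radius. If some $g\in\mathcal K$ fits at least $\alpha T$ frames to within $\eta$, then the corresponding warps all lie in one set $B(g_l,\eta_{g_l})$. For each $l$, this has probability at most $2^Tp^{\alpha T}=e^{-T}$. A union bound finishes the proof. ∎

### 7.6 Proofs of the Lemmas

**Proof of Lemma 1:** Choose an inner product for which $DV_0$ is negative definite at the sink. There are a ball around the sink and $\kappa>0$ such that $\langle DV(y)v,v\rangle\le-\kappa|v|^2$ throughout the ball, for all $V$ near $V_0$. Each such $V$ has a unique zero $b$ in the ball, and its flow contracts a fixed smaller ball towards $b$ at rate $\kappa$.

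The trajectory of $V_0$ enters the smaller ball in finite time, and so do nearby trajectories of nearby fields. The same argument applies to the source in reversed time. Thus, uniformly for $\tau\ge0$,

$$|\gamma(\tau)-b|+|\gamma(-\tau)-a|+|\dot\gamma(\pm\tau)|\le Ce^{-\kappa\tau}.$$

In particular, $|R(\gamma(\tau))-R(b)|\le Ce^{-\kappa\tau}\sup_\gamma|\nabla R|$, and likewise at $a$. Continuous dependence on finite time intervals and dominated convergence give (a). Part (b) is the fundamental theorem of calculus.

For (c), the sink $b_z$ is $C^2$ in $z$ by the implicit function theorem. In the coordinate $y=\gamma-b_z$, both the field and the integrand are $C^2$ in $(z,y)$ and vanish at $y=0$. Their $z$-derivatives are therefore $O(|y|)$. Hence $\partial_zy$ solves a linear equation whose homogeneous part eventually contracts and whose forcing decays exponentially. So $\partial_zy$ decays exponentially, uniformly over nearby families. We may differentiate under the integral, and dominated convergence gives continuity of the derivative. The backward integral is treated in the same way.

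For (d), the first derivative of the flow in its starting point solves the homogeneous variational equation. The second derivative solves the same equation with a forcing quadratic in the first. Both decay exponentially, locally uniformly on the basin, so $u\in C^2$. Differentiating along the flow gives $V\cdot\nabla u=R$. ∎

**Proof of Lemma 2:** For $k\in\mathbb Z^2$, trajectories in $\Omega+k$ end at $b+k$. Thus $\Omega$ is disjoint from its nonzero integer translates, and periodizing a function in $C_c^\infty(\Omega)$ does not change it on $\Omega$. Each connection is a closed embedded curve in $\Omega$, because it leaves every compact subset of $\Omega$ at both ends.

Suppose first that $\int_\gamma Y\cdot\nabla e\ne0$ for some $\gamma\subset\Omega$ and $e\in C_c^\infty(\Omega)$. The same then holds on all nearby connections. Choose $M+1$ distinct ones, $\gamma_0,\dots,\gamma_M$. For $i\ge1$, multiply $e$ by a cutoff that equals one near $\gamma_i\cap\operatorname{supp}e$ and vanishes near the other chosen connections. Normalizing gives (ii).

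Otherwise, $\int_\gamma Y\cdot\nabla e=0$ for all $\gamma\subset\Omega$ and, by approximation, for all $e\in C_c^1(\Omega)$. Take local flow coordinates $(\tau,y)$ in which $V=\partial_\tau$ and $\gamma=\{y=0\}$. Test functions equal to $y\,\zeta(\tau)$ near $\gamma$ show that $Y$ is tangent to $\gamma$, say $Y=cV$. Test functions equal to $\zeta(\tau)$ near $\gamma$ give $\int c\,\zeta'\,d\tau=0$. Hence $c$ is constant along $\gamma$.

This constant is an eigenvalue of $J^{-1}D^2u$ at every point of $\gamma$, and by continuity also at $b$. The continuous function $c=Y\cdot V/|V|^2$ therefore takes at most two values on $\Omega$. It is thus constant on each component. On a component, the derivative of $\nabla u-c\varphi$ along $V$ is

$$(D^2u-cJ)V=J(Y-cV)=0.$$

All trajectories in the component end at $b$, so $\nabla u-c\varphi$ equals its value at $b$ throughout the component. Differentiating gives (i). ∎

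**Proof of Lemma 3:** Let $B$ be the set of warps that occur in $\Sigma$. As a projection of a Borel set, $B$ is analytic, and hence universally measurable.

By hypothesis, the intersection of $B$ with any coset of $\mathcal E$ is a Lipschitz image of a subset of $\mathcal G_0$. It has Hausdorff dimension less than $M$, so it is Lebesgue-null in that coset.

Choose $n$ with $\mathcal E\subset\nabla\mathcal P_n$. By Fubini's theorem, every Borel subset of $B$ meets every coset of $\nabla\mathcal P_n$ in a null set. By nondegeneracy, each such subset has probability zero. Hence so does $B$. ∎

**Proof of Lemma 4:** It suffices to treat one compact piece $\mathcal G_0$ of $\mathcal G$. Fix an integer $M>\dim\mathcal G_0$. Let $(\varphi_0,g_0,\psi_0)$ be a triple for which the conclusion fails at some point $x$. Put

$$V=(\nabla g_0)\circ\psi_0,\qquad U=(\nabla f)\circ\varphi_0,\qquad J=D\varphi_0,\qquad\nabla u=\psi_0-\varphi_0.$$

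Let $\Omega$ be the union of the connections of $V$ that have the same endpoints as the one through $x$ and whose closures project into $W$. It is open by Lemma 1.

Differentiating $g_0\circ\psi_0=f\circ\varphi_0$ gives $(J+D^2u)V=JU$ on $W$. In the notation of Lemma 2, this reads $U=V+Y$. Alternative (i) would give the conclusion at $x$, so (ii) holds. Choose $x_j\in\gamma_j$. Since $\int_{\gamma_j}V\cdot\nabla e_i=0$, the $M\times M$ matrix with entries

$$(\ell_{x_j}-\ell_{x_0})(V,\,U\cdot\nabla e_i)\tag{9}$$

is the identity.

Replace each $e_i$ by a trigonometric polynomial close to it in $C^2$. By Lemma 1(a), the matrix (9) remains invertible, with bounded inverse, for all fields close to $V$ and $U$ in $C^1$. In particular, $\mathcal E=\operatorname{span}\{\nabla e_i\}$ has dimension $M$.

Let $\Sigma$ consist of the triples in a small open neighborhood of $(\varphi_0,g_0,\psi_0)$ in $C^s\times\mathcal G_0\times C^1$ that satisfy $g\circ\psi=f\circ\varphi$ on $W$. This is a Borel set. Take two triples in $\Sigma$ with $\varphi-\varphi'=\sum_iz_i\nabla e_i$, and write $\psi-\psi'=\nabla v$. Subtracting their equations gives, on $W$,

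$$\tilde V\cdot\nabla v=\sum_iz_i\,\tilde U\cdot\nabla e_i-(g-g')\circ\psi',\tag{10}$$

where

$$\tilde V=\int_0^1\nabla g\big(\psi'+\theta(\psi-\psi')\big)d\theta,\qquad\tilde U=\int_0^1\nabla f\big(\varphi'+\theta(\varphi-\varphi')\big)d\theta.$$

These fields are close to $V$ and $U$ in $C^1$. The connections of $\tilde V$ through the $x_j$ thus share their endpoints, and their closures project into $W$.

Apply $(\ell_{x_j}-\ell_{x_0})(\tilde V,\cdot)$ to (10). By Lemma 1(b), the left side gives zero, which eliminates the unknown function $v$. Inverting the perturbed matrix (9) yields

$$|z|\le C\|g-g'\|_{C^1}.$$

By Lemma 3, the warps that occur in $\Sigma$ have probability zero. The space of triples is separable, so countably many such neighborhoods cover all triples for which the conclusion fails. ∎

**Proof of Lemma 5:** The points $\varphi(a)$ and $\varphi(b)$ are critical points of $f$ in $\mathbb R^2$. There are countably many choices for them, so we fix one. We also normalize $\|q\|_\infty=1$ and fix $M>\dim\mathcal P_n$.

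Let $(\varphi,q)$ be a counterexample, and let $L$ be the common value of $\ell_x(V,q\circ\varphi)$. Lemma 1(d) gives a $C^2$ function $u$ on the basin of $b$ with

$$V\cdot\nabla u=q\circ\varphi,\qquad u(b)=0.\tag{11}$$

The backward integral in $\ell_x$ tends to zero as $x\to a$. Hence $u(x)\to-L$ as $x\to a$ within $\Omega$.

Apply Lemma 2. If (i) holds, then $\nabla u=c\varphi+t$ on an open set. By (11),

$$q(p)=(cp+t)\cdot\nabla f(p)$$

on an open set, and hence on $\mathbb R^2$ by analyticity. Periodicity forces $c=0$. Then $q=t\cdot\nabla f$ lies in $\mathcal Q$, so $q=0$, a contradiction. Thus (ii) holds. Choose $x_j\in\gamma_j$.

Differentiating (11) gives a second expression for the field of Lemma 2:

$$Y=J^{-1}(D^2u)V=(\nabla q)\circ\varphi-\big((D^2f)\circ\varphi\big)\nabla u.\tag{12}$$

Put

$$\varphi_z=\varphi+\sum_iz_i\nabla e_i,\qquad V_z=(\nabla f)\circ\varphi_z,\qquad R_z=q\circ\varphi_z.$$

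The perturbation vanishes near $\partial\Omega$, which is invariant under $V$ and contains $a$ and $b$. For small $z$, the trajectory $\gamma_j^z$ of $V_z$ through $x_j$ therefore stays in $\Omega$ and runs from $a$ to $b$. Along it, $V_z\cdot\nabla u$ integrates to $L$. Consequently,

$$\ell_{x_j}(V_z,R_z)=L+\int_{\gamma_j^z}(R_z-V_z\cdot\nabla u).$$

On $\Omega$, the integrand is supported in a fixed compact set, in which these trajectories spend a bounded time. By (11) and (12), it equals $\sum_iz_i\,Y\cdot\nabla e_i+O(|z|^2)$.

For $\varphi'$ near $\varphi$, define $\Gamma(\varphi',q')\in\mathbb R^M$ by

$$\Gamma_j(\varphi',q')=(\ell_{x_j}-\ell_{x_0})\big((\nabla f)\circ\varphi',\,q'\circ\varphi'\big).$$

We have shown that the Jacobian of $z\mapsto\Gamma(\varphi_z,q)$ at zero is the identity.

Replace the $e_i$ by trigonometric polynomials close to them in $C^3$, and let $\mathcal E$ be the span of their gradients. By Lemma 1(c), the Jacobian in these directions stays within $1/2$ of the identity, in operator norm, on a product neighborhood of $(\varphi,q)$. We take this neighborhood to be convex in the warp. Let $\Sigma$ be the zero set of $\Gamma$ in it. It contains every counterexample in the neighborhood with the fixed critical points.

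Let $(\varphi',q')$ and $(\varphi'',q'')$ lie in $\Sigma$, with $\varphi''-\varphi'=\sum_iz_i\nabla e_i$. Since $\Gamma$ is linear and bounded in its second argument,

$$\tfrac12|z|\le|\Gamma(\varphi'',q')-\Gamma(\varphi',q')|=|\Gamma(\varphi'',q'-q'')|\le C\|q'-q''\|_\infty.$$

Lemma 3 applies, with $\mathcal G_0$ the unit sphere of $\mathcal Q$. Countably many such neighborhoods cover all counterexamples, which proves the lemma. ∎
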